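# THE WORST CASE OF GMRES FOR A PSEUDOSPECTRUM IN AN ANALYTIC JORDAN REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices whose $\epsilon$-pseudospectrum lies in a fixed analytic Jordan region that excludes the origin, the largest possible GMRES residual is determined up to a factor that tends to one as $\epsilon\to0$, uniformly in the number of steps. For small $\epsilon$, the largest possible GMRES error is shown to be $1/\epsilon$ times as large, up to constants that depend only on the region.

**Key words.** Krylov subspace methods, GMRES, pseudospectra, Faber polynomials, lower bounds

**AMS subject classification.** 65F10

**1. Introduction.** This note asks how slowly a Krylov subspace method can converge for
$$Ax=b$$
when all that is known about the complex matrix $A$ is a set $E$ that contains its $\epsilon$-pseudospectrum. Norms are Euclidean, $\|b\|=1$, and the initial guess is zero.

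Hochbruck and Lubich [11] bound the errors of BiCG, QMR, FOM, and GMRES by $\|A^{-1}P_m\|\cdot\|r_m^{\rm GMRES}\|$, where $P_m$ is a projection that depends on the method. For compact convex $E$ with $0\notin E$, they estimate the GMRES residual by
$$\|r_m^{\rm GMRES}\|\le\frac{\ell}{2\epsilon}\,\gamma_0^m;\tag{1.1}$$
see [11, section 3] and [10]. Here $\ell$ is the length of $\partial E$, and $\gamma_0=1/|\phi_0(0)|$ for the exterior conformal map $\phi_0$ of $E$. Bounds of this type go back to Trefethen [15], whose leading factor is $\ell/(2\pi\epsilon)$. Embree [8] examines them on examples.

Other upper bounds come from the positivity of double-layer potentials [1, 2, 3, 5, 6, 7]. In particular, the results of Crouzeix and Greenbaum [5] can be applied to the set $E_\epsilon$ that remains when a boundary layer of width $\epsilon$ is removed from $E$. This gives a smaller convergence factor than $\gamma_0$, again with a leading factor of about $\ell/(2\pi\epsilon)$. For disks, such a bound already follows from [13]. In the opposite direction, the construction in [9] prescribes the spectrum and the convergence curve, but it does not control the resolvent.

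We determine the worst case when $E$ is a fixed region, not necessarily convex, that is bounded by an analytic Jordan curve and excludes $0$. As $\epsilon\to0$, uniformly in $m$, the largest possible residual norm is
$$(1+o(1))\,\frac{2\sigma_m}{1+\sigma_m^2},\qquad \sigma_m=\min\Big\{1,\frac{\kappa\gamma^m}{2\epsilon}\Big\}.$$
The numbers $\gamma<\gamma_0$ and $\kappa\le4\operatorname{dist}(0,E_\epsilon)$ are given explicitly by the conformal map of $E_\epsilon$. The formula yields the best convergence factor and the asymptotically best constant in (1.1). We also find the longest possible stagnation, to within two steps.

The same matrices give two further results, which are sharp up to constants depending on $E$. After the stagnation phase, the worst GMRES *error* has order $\epsilon^{-2}\gamma^m$, although a fixed polynomial iteration always achieves $O(\epsilon^{-1}\gamma^m)$. The extremal matrices depend on $m$, and this is unavoidable: for a single system, in the mean square over at least $1/\epsilon$ such steps, the factor $\epsilon^{-1}$ in the residual improves to $\epsilon^{-1/2}$.

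**2. The setting.** Throughout, $E$ is the closed region bounded by an analytic Jordan curve, $0\notin E$, and $\epsilon>0$ is sufficiently small. The threshold for $\epsilon$, the positive constants $c,C$, and the constants in $O(\cdot)$ depend only on $E$.

Let $\mathcal A_\epsilon$ be the class of square matrices, of any dimension, whose resolvent $R(z)=(zI-A)^{-1}$ exists and satisfies $\|R(z)\|\le1/\epsilon$ for all $z\notin E$. We study
$$\rho_m=\sup_{A\in\mathcal A_\epsilon,\ \|b\|=1}\|r_m^{\rm GMRES}\|,\qquad \|r_m^{\rm GMRES}\|=\min_{\deg f\le m,\ f(0)=1}\|f(A)b\|.$$

The eigenvalues of any $A\in\mathcal A_\epsilon$ lie in
$$E_\epsilon=\{z\in E:\operatorname{dist}(z,\partial E)\ge\epsilon\}.$$
Its boundary $\Gamma$ is an analytic Jordan curve. If $\nu(z)$ is the outer unit normal, then $dz=i\nu\,|dz|$, and $z\mapsto z+\epsilon\nu(z)$ maps $\Gamma$ onto $\partial E$. Let $\phi$ map the exterior of $E_\epsilon$ conformally onto $|w|>1$, with $\phi(\infty)=\infty$ and $\phi'(\infty)>0$, and let $\psi=\phi^{-1}$. A subscript $0$ on $\phi,\psi,\gamma$ refers to $\epsilon=0$. We put
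$$\gamma=\frac1{|\phi(0)|},\qquad \kappa=\frac{1-\gamma^2}{|\phi'(0)|},\qquad m_\epsilon=\frac{\log(\kappa/(2\epsilon))}{\log(1/\gamma)},\qquad \sigma_m=\min\{1,\gamma^{m-m_\epsilon}\}.\tag{2.1}$$

The *conformal maps* extend across $\Gamma$ uniformly in $\epsilon$. To see this, note that the normal $w\psi_0'(w)/|\psi_0'(w)|$ extends from $|w|=1$ to a holomorphic function $n(w)$ on an annulus. For small $\epsilon$, the map $\psi_0-\epsilon n$ is univalent on a fixed annulus and takes the unit circle to $\Gamma$. By reflection, $\phi\circ(\psi_0-\epsilon n)$ extends univalently to a fixed annulus. It tends to the identity there as $\epsilon\to0$, by the Carathéodory kernel theorem [14], reflection, and the maximum principle.

We can therefore fix $\theta>0$ with $\gamma_0<\theta^2<1$ such that, in a fixed neighborhood of $|w|\ge\theta^2$, the maps $\psi$ are univalent and tend to $\psi_0$. In particular, the curves $\Gamma$ are uniformly smooth. We also fix $0<\alpha<\log\theta/\log\gamma_0$. Then $\alpha<1/2$, and
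$$\theta^m=O(\epsilon^\alpha)\qquad\text{for } m\ge m_\epsilon-2.$$

We use *weighted Faber polynomials*, as is classical for extremal problems on curves (cf. [16]). The weights are
$$G(z)=\frac{(1-\gamma^2)\,\phi'(z)}{\big(1-1/(\overline{\phi(0)}\phi(z))\big)^2},\qquad H(z)=\frac{\phi(z)}{z}\cdot\frac{\phi(z)-\phi(0)}{\overline{\phi(0)}\phi(z)-1}.$$
Both are holomorphic on $|\phi|\ge\theta^2$, including $\infty$, with moduli between $c$ and $C$. On $\Gamma$, the quotient $|G/\phi'|$ is a Poisson kernel and $|zH(z)|=1$. Moreover,
$$\frac1{2\pi}\int_\Gamma|G|\,|dz|=1,\qquad |G(0)|=\frac1\kappa,\qquad |H(0)|=\frac\gamma\kappa.\tag{2.2}$$
For $U=\psi'$ or $U=G\circ\psi$, the restriction of $|U|$ to the unit circle has the bounded holomorphic extension $\sqrt{U(w)}\;\overline{\sqrt{U(1/\bar w)}}$ to $\theta\le|w|\le1/\theta$.

Let $F_k$, $p$, and $q$ be the polynomial parts at infinity of $\phi^k$, $\phi^mG$, and $\phi^{m+1}H$. They have degrees $k$, $m$, and $m+1$. Each of these functions differs from its polynomial part by its Cauchy integral over $|\phi|=\theta^2$. Hence, on $|\phi|\ge\theta$, for $k\ge0$ and $m\ge m_\epsilon-2$,
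$$F_k=\phi^k+O(\theta^{2k}),\qquad p=\phi^mG\,(1+O(\epsilon^\alpha)),\qquad q=\phi^{m+1}H\,(1+O(\epsilon^\alpha)).\tag{2.3}$$
In particular,
$$\frac1{|p(0)|}\ \text{ and }\ \frac1{|q(0)|}\quad\text{are both}\quad 2\epsilon\,\gamma^{m-m_\epsilon}(1+O(\epsilon^\alpha)).\tag{2.4}$$

The *resolvent condition* can be expressed on $\Gamma$ by means of the Hermitian matrices
$$M(z)=\epsilon^{-1}I+\nu(z)R(z)+(\nu(z)R(z))^*.$$
The necessity part of the following criterion is [5, Lemma 6].

LEMMA 1. *A matrix with spectrum in the interior of $E_\epsilon$ belongs to $\mathcal A_\epsilon$ if and only if $M(z)$ is positive semidefinite for all $z\in\Gamma$.*

*Proof.* For any vector $y$ and $\xi=(zI-A)y$,
$$\|((z+\epsilon\nu)I-A)y\|^2-\epsilon^2\|y\|^2=\epsilon\,\xi^*M(z)\xi.$$
The condition is thus equivalent to $\|R\|\le1/\epsilon$ on $\partial E$. The maximum principle extends this bound to the exterior. ∎

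For continuous $f$ on $\Gamma$, let $S(f)=\frac1{2\pi}\int_\Gamma fM\,|dz|$. If $M\ge0$, the Cauchy–Schwarz inequality gives
$$|y_2^*S(f)y_1|^2\le y_1^*S(|f|)y_1\cdot y_2^*S(|f|)y_2,\qquad \|S(f)\|\le\frac C\epsilon\max_\Gamma|f|.\tag{2.5}$$
The second bound uses $S(1)=(2+\operatorname{length}(\Gamma)/(2\pi\epsilon))I$.

LEMMA 2. *Let $A\in\mathcal A_\epsilon$ have no eigenvalue on $\Gamma$, and let $f$ be holomorphic near $E_\epsilon$. Then*
$$\|S(f)-f(A)\|\le\frac C\epsilon\max_{|\phi|=\theta}|f|,\qquad \|f(A)\|\le\frac C\epsilon\max_\Gamma|f|.\tag{2.6}$$

*Proof.* By Cauchy's formula,
$$S(f)-f(A)=\Big(\frac1{2\pi i}\int_\Gamma\bar fR\,dz\Big)^*+\frac1{2\pi\epsilon}\int_\Gamma f\,|dz|\cdot I.$$
Substitute $z=\psi(w)$. In the first integral, continue $\bar f$ as $\overline{f(\psi(1/\bar w))}$ and move the contour to $|w|=1/\theta$. The image of this circle lies outside $E$, so $\|R\|\le1/\epsilon$ there. In the second integral, continue $|\psi'|$ and move the contour to $|w|=\theta$. This proves the first bound. The second follows from it, (2.5), and the maximum principle. ∎

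In proving upper bounds for $f(A)$ or for residuals, we may always assume that no eigenvalue lies on $\Gamma$. Otherwise we apply the bound with $\epsilon'<\epsilon$ and let $\epsilon'\uparrow\epsilon$. By the kernel theorem, the numbers (2.1) and the polynomials of each fixed degree converge.

**3. The extremal matrices.** Our model is the weighted shift with weights $\sqrt2,1,\dots,1,\sqrt2$ from Crabb's work [4], which has numerical radius one and a power of norm two. We replace the shift by multiplication modulo $q$, and the two end weights by a large number $\sqrt\mu$.

Let $m\ge m_\epsilon-2$, and multiply $q$ by a unimodular constant so that $q(0)<0$. By (2.3), all zeros of $q$ are interior to $E_\epsilon$, and $|zq(z)|=1+O(\epsilon^\alpha)$ on $\Gamma$. Cauchy's estimates for $q/\phi^{m+1}$ show that $|q|^2$ has Lipschitz constant $O(1)$ on $\Gamma$.

Let $\mathcal P$ be the space of polynomials of degree at most $m$, with inner product $\langle g,h\rangle=\frac1{2\pi}\int_\Gamma g\bar h\,|dz|$. Let $T$ be multiplication by the variable modulo $q$. Its eigenvalues are the zeros of $q$, and its resolvent is
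$$(R_T(z)h)(\zeta)=\frac{h(\zeta)-h(z)q(\zeta)/q(z)}{z-\zeta}.\tag{3.1}$$
Let $u\in\mathcal P$ be the constant $1$, and define $v\in\mathcal P$ by
$$v^*h=-\frac{h(0)}{q(0)}=\frac1{2\pi i}\int_\Gamma\frac{h(\zeta)}{\zeta q(\zeta)}\,d\zeta.$$
Both $u$ and $v$ have norm $O(1)$.

Fix an interior point $a$ of $E$, independently of $\epsilon$ and $m$. Choose
$$1\le\mu\le\min\{1/\epsilon,\,2|q(0)|\},\qquad\text{and put}\quad \tau=\mu\,v^*u=\mu/|q(0)|\le2.$$
On the orthogonal sum $\mathbf C\oplus\mathcal P\oplus\mathbf C$, of dimension $m+3$, we define
$$A=aI+J(T-aI)L,\qquad Jh=(0,h,\sqrt\mu\,v^*h),\qquad L(\omega_1,h,\omega_2)=h+\sqrt\mu\,\omega_1u.\tag{3.2}$$
Since $LJ=I$, the spectrum of $A$ consists of $a$ and the zeros of $q$, and
$$f(A)=f(a)(I-JL)+Jf(T)L.\tag{3.3}$$
For $e_{\rm in}=(1,0,0)$ and $e_{\rm out}=(0,0,1)$ we have $e_{\rm in}^*A=ae_{\rm in}^*$ and $Ae_{\rm out}=ae_{\rm out}$. If $f$ is a polynomial of degree at most $m$, then $f(T)u=f$, and so
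$$f(A)e_{\rm in}=\big(f(a),\ \sqrt\mu\,(f-f(a)),\ \tau(f(0)-f(a))\big).\tag{3.4}$$

The next result shows that $\mu$ may be almost $1/\epsilon$, however large $m$ is.

PROPOSITION 3. *There is a constant $C_1$, depending only on $E$, such that the matrix (3.2) satisfies*
$$M(z)\ge(\epsilon^{-1}-\mu-C_1\epsilon^{\alpha-1})\,I,\qquad z\in\Gamma.$$

*Proof.* Fix $z\in\Gamma$ and write $\nu=\nu(z)$. For smooth $f$ on $\Gamma$, let
$$\mathcal Hf=\frac1\pi\,{\rm p.v.}\!\int_\Gamma\frac{\nu f(\zeta)}{z-\zeta}\,|d\zeta|.$$
We use a cancellation of singularities as in [12]. The three kernels
$$\frac{\nu(z)-\nu(\zeta)}{z-\zeta},\qquad \operatorname{Re}\frac{\nu(z)}{z-\zeta},\qquad \frac{|q(z)|^2-|q(\zeta)|^2}{z-\zeta}$$
are $O(1)$. They give, in this order, the following rules, each with an error $O(\int_\Gamma|f|\,|d\zeta|)$. The first rule also uses the Plemelj formulas.

(a) $\mathcal Hf=-f(z)$ if $f$ is a polynomial, and $\mathcal Hf=f(z)$ if $f$ is holomorphic on and outside $\Gamma$ and vanishes at infinity.

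(b) $\mathcal H\bar f=-\overline{\mathcal Hf}$.

(c) $\mathcal H(|q|^2f)=|q(z)|^2\,\mathcal Hf$.

Let $\omega=(\omega_1,h,\omega_2)$ be a unit vector, and put $\xi=h(z)$. Since $q\bar h=|q|^2\,\overline{h/q}$, the rules give
$$\mathcal H(q\bar h)=-q(z)\bar\xi+O(1),\qquad \mathcal H\bar h=\bar\xi+O(1),\qquad \operatorname{Re}\mathcal H(|h|^2)=O(1).$$
By (3.1), for $g\in\mathcal P$,
$$2\nu\langle R_T(z)g,h\rangle=\mathcal H(g\bar h)-\frac{g(z)}{q(z)}\mathcal H(q\bar h),\qquad v^*R_T(z)g=\frac{g(z)}{zq(z)}+\frac{v^*g}{z}.$$
Put $\chi=\nu/(zq(z))$, so that $|\chi|=1+O(\epsilon^\alpha)$. Taking $g=h$ and $g=u$, we find
$$\begin{aligned}
2\operatorname{Re}\nu\langle R_Th,h\rangle&=|\xi|^2+O(1+|\xi|),&\qquad \nu\langle R_Tu,h\rangle&=\bar\xi+O(1),\\
\nu\,v^*R_Th&=\chi\xi+O(1),&\qquad \nu\,v^*R_Tu&=\chi+O(1/\mu).
\end{aligned}$$

Since $\tau\le2$, we have $\|JL\|=O(\sqrt\mu)$. Formula (3.3) therefore gives
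$$\omega^*R(z)\omega=\langle R_Th,h\rangle+\sqrt\mu\,\omega_1\langle R_Tu,h\rangle+\sqrt\mu\,\bar\omega_2\,v^*R_Th+\mu\,\omega_1\bar\omega_2\,v^*R_Tu+O(\sqrt\mu).$$
With $\xi_1=\sqrt\mu\,\omega_1$ and $\xi_2=\sqrt\mu\,\bar\chi\,\omega_2$, we can complete the square:
$$2\operatorname{Re}\big(\nu\,\omega^*R(z)\omega\big)=|\xi+\xi_1+\xi_2|^2-|\xi_1|^2-|\xi_2|^2+O(|\xi|+\sqrt\mu).$$
Because $|\xi|\le|\xi+\xi_1+\xi_2|+C\sqrt\mu$, the first square absorbs the term $O(|\xi|)$ at the cost of $O(\sqrt\mu)$. The right-hand side is thus at least $-\mu(1+C\epsilon^\alpha)-C\sqrt\mu$. The result follows from $\mu\le1/\epsilon$ and $\alpha<1/2$. ∎

**4. Residual bounds.** We now show that these matrices are asymptotically the worst ones.

THEOREM 4. *Let $E$ be an analytic Jordan region with $0\notin E$, and let $\epsilon$ be sufficiently small. With the notation (2.1), uniformly for all $m\ge1$,*
$$\rho_m=\frac{2\sigma_m}{1+\sigma_m^2}\,\big(1+O(\epsilon^\alpha)\big).\tag{4.1}$$
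*Moreover, $\rho_m=1$ for $m\le m_\epsilon-1$, and $\rho_m<1$ for $m\ge m_\epsilon+1$.*

*Remark.* The lower bound applies to every method with iterates in $K_m=\operatorname{span}(b,\dots,A^{m-1}b)$. The upper bound is proved in the matrix norm, for a polynomial that depends neither on $A$ nor on $b$.

*Proof.* For the lower bound, let $m\ge m_\epsilon-2$ and take (3.2) with
$$\mu=\min\{(1-C_1\epsilon^\alpha)/\epsilon,\ 2|q(0)|\}.$$
Then $A\in\mathcal A_\epsilon$ by Proposition 3 and Lemma 1. By (2.4), the number $s=\tau/2$ satisfies
$$s=\min\{1,\ \gamma^{m-m_\epsilon}(1+O(\epsilon^\alpha))\}.$$
Consider the unit vectors
$$b=\frac{e_{\rm in}+se_{\rm out}}{\sqrt{1+s^2}},\qquad y=\frac{se_{\rm in}+e_{\rm out}}{\sqrt{1+s^2}}.$$
For every $f$ of degree at most $m$ with $f(0)=1$, formula (3.4) gives
$$y^*f(A)b=\frac{sf(a)+2s(1-f(a))+sf(a)}{1+s^2}=\frac{2s}{1+s^2}.$$
Hence $\rho_m\ge2s/(1+s^2)$. For $m=\lfloor m_\epsilon\rfloor-1$ we have $s=1$. Since $\rho_m\le1$ is nonincreasing, it follows that $\rho_m=1$ for all $m\le m_\epsilon-1$.

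For the upper bound we need only consider $m>m_\epsilon$. Let $A\in\mathcal A_\epsilon$. We first show that
$$\|p(A)\|\le(1+C\epsilon^\alpha)/\epsilon.\tag{4.2}$$
We may assume $\|p(A)\|\ge1/\epsilon$. Choose unit singular vectors with $p(A)y_1=\|p(A)\|y_2$ and $p(A)^*y_2=\|p(A)\|y_1$. By (2.2),
$$S(|G|)=\epsilon^{-1}I+g(A)+g(A)^*,\qquad g(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{|G(z)|}{z-\lambda}\,dz.$$
Continuing $|G|$ and moving the contour to $|\phi|=1/\theta$ shows that $g$ is holomorphic near $E_\epsilon$ and is $O(1)$ there. Lemma 2 gives $\|g(A)p(A)\|\le C/\epsilon$, so $g(A)y_2$ and $g(A)^*y_1$ have norm $O(1)$. Consequently,
$$y_j^*S(|G|)y_j\le\epsilon^{-1}+C,\qquad j=1,2.$$
By (2.3), $|p|\le(1+C\epsilon^\alpha)|G|$ on $\Gamma$, and $|p|\le C\epsilon^\alpha$ on $|\phi|=\theta$. Applying the first inequalities of (2.6) and (2.5) to $y_2^*p(A)y_1$ now proves (4.2).

Put $Z=p(A)/p(0)$ and $\sigma=\sigma_m$. From (4.2), (2.4), and Lemma 2 with $f=p^2$, we obtain
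$$\|Z\|\le2\sigma(1+C\epsilon^\alpha),\qquad \beta:=\|Z^2\|^{1/2}\le C\sigma\sqrt\epsilon.$$
Let $Q$ be the orthogonal projection onto the span of the right singular vectors of $Z$ whose singular values exceed $\beta$. Then $\|Z(I-Q)\|\le\beta$. Also $\beta\|QZ\|\le\|Z^2\|$, so $\|QZ\|\le\beta$. (For $\beta=0$ this holds because the range of $Z$ lies in its kernel.) Thus $Z$ is within $2\beta$ of the off-diagonal block $(I-Q)ZQ$.

For $t=2\sigma^2/(1+\sigma^2)$ it follows that
$$\|tI+(1-t)Z\|\le\left\|\begin{bmatrix}t&0\\2\sigma(1-t)&t\end{bmatrix}\right\|+C\sigma\epsilon^\alpha.$$
The $2\times2$ matrix has norm
$$\sigma(1-t)+\sqrt{\sigma^2(1-t)^2+t^2}=\sigma(1-t)+\sigma=\frac{2\sigma}{1+\sigma^2}.$$
The polynomial $t+(1-t)p/p(0)$ has degree at most $m$ and value $1$ at the origin, so (4.1) follows. For $m\ge m_\epsilon+1$ we have $\sigma_m\le\gamma$, which is bounded away from $1$. Hence $\rho_m<1$ for these $m$. ∎

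We compare (4.1) with (1.1).

(a) Since $|\phi/\phi_0|>1$ on $\partial E$, we have $\gamma<\gamma_0$. For every fixed small $\epsilon$, Theorem 4 gives $\rho_m^{1/m}\to\gamma$.

(b) The length of the boundary is replaced by a quantity that is controlled by the distance to the origin. The function $B=zH/\phi$ maps the exterior of $E_\epsilon$ conformally onto the unit disk, with $B(0)=0$, $|B'(0)|=\gamma^2/\kappa$, and $|B(\infty)|=\gamma$. For $z_0\in E_\epsilon$, apply Koebe's growth theorem [14] to $z_0B^{-1}/(z_0-B^{-1})$ at the point $B(\infty)$, where $B^{-1}$ is the inverse map. This gives
$$\kappa\le\gamma(1+\gamma)^2\operatorname{dist}(0,E_\epsilon).$$

(c) For the disk $|z-1|\le\gamma_0<1$, we have $\gamma=\gamma_0-\epsilon$ and $\kappa=\gamma(1-\gamma^2)$. The bound (1.1) is $\pi\gamma_0^{m+1}/\epsilon$, while Lemma 1 and [13] give $(2+\gamma/\epsilon)\gamma^m$. As $\epsilon$ and $\sigma_m$ tend to zero, the true worst case is asymptotic to $(1-\gamma^2)\gamma^{m+1}/\epsilon$.

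**5. Error bounds.** For GMRES the projection $P_m$ in [11, Theorem 2] is orthogonal, so that theorem bounds the error on $\mathcal A_\epsilon$ by $\rho_m/\epsilon$. We show that both factors of this product are needed at the same time. Let $x=A^{-1}b$ and $r_m=b-Ax_m$.

THEOREM 5. *Let $E$ and $\epsilon$ be as in Theorem 4. For every $m\ge1$ there are $A\in\mathcal A_\epsilon$ and a unit vector $b$ such that each $x_m\in K_m$ with $\operatorname{Re}b^*r_m\ge0$ satisfies*
$$\|x-x_m\|+\|r_m\|\ge c\,\rho_m/\epsilon.\tag{5.1}$$
*For this system, $\|x-x_m^{\rm GMRES}\|\ge c\,\rho_m/\epsilon$.*

*On the other hand, for $m\ge m_\epsilon$, the iterate with residual polynomial $p/p(0)$ satisfies $\|x-x_m\|+\|r_m\|\le C\rho_m$ for all $A\in\mathcal A_\epsilon$ and all unit vectors $b$.*

*Remark.* The sign condition covers all four methods of [11], provided that the Lanczos process starts with $w_1=b$ and its first block has size one. The FOM and BiCG iterates, when they exist, have $b^*r_m=0$. For GMRES and QMR, in the notation of [11], $b^*r_m=e_1^T(I-\widetilde H_m\widetilde H_m^+)e_1\ge0$.

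*Proof.* Let $A_1$ be the matrix (3.2) for the index $\max\{m,\lceil m_\epsilon\rceil\}$ and $\mu=1/(2\epsilon)$. By (2.4) and Theorem 4, this choice is admissible and $c\rho_m\le\tau\le2$. Adjoin one more orthonormal basis vector $e'$, and put
$$A=(A_1\oplus a)+\frac\delta\epsilon\,e'e_{\rm in}^*,\qquad b=\frac{e_{\rm in}-e_{\rm out}}{\sqrt2}.$$
Since $e_{\rm in}^*A_1=ae_{\rm in}^*$, every $f$ holomorphic near the spectrum satisfies
$$f(A)=(f(A_1)\oplus f(a))+\frac\delta\epsilon f'(a)\,e'e_{\rm in}^*.\tag{5.2}$$
Applied to the resolvent, (5.2) and Proposition 3 give $M(z)\ge(1/3-C\delta)\epsilon^{-1}I$. Hence $A\in\mathcal A_\epsilon$ for a small fixed $\delta>0$.

Write $r_m=f(A)b$, with $\deg f\le m$ and $f(0)=1$. By (3.4),
$$2\,b^*r_m=(2+\tau)f(a)-\tau.$$
The sign condition therefore forces $|f(a)|\ge\tau/4$. Applying (5.2) to $f(z)$ and to $f(z)/z$, we find
$$(e')^*\big(r_m-a(x-x_m)\big)=\frac{\delta\,f(a)}{\sqrt2\,a\,\epsilon}.$$
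This proves (5.1). For GMRES we have $\|r_m\|\le\rho_m$, so for small $\epsilon$ the residual term can be dropped after decreasing $c$.

The last assertion follows from (2.4), Theorem 4, and Lemma 2 applied to $p(z)$ and $p(z)/z$. ∎

**6. Comparison of residuals at different steps.** The last result measures how closely a single system can follow the curve $\rho_m$.

THEOREM 6. *Let $E$ and $\epsilon$ be as in Theorem 4. For all integers $m\ge m_\epsilon$ and $n\ge1$,*
$$c(1+n\epsilon)\le\sup_{A\in\mathcal A_\epsilon,\ \|b\|=1}\ \sum_{k=m}^{m+n-1}\frac{\|r_k^{\rm GMRES}\|^2}{\rho_k^2}\le C(1+n\epsilon).$$

*Remark.* For $n\ge1/\epsilon$, the worst root mean square of $\gamma^{-k}\|r_k^{\rm GMRES}\|$ thus has order $\epsilon^{-1/2}$. Crabb [4] found a related square root for operators of numerical radius one: $\|A^kb\|$ can equal $2$, but its limit is at most $\sqrt2$.

*Proof.* In this range of $k$, the number $\rho_k$ lies between $c\gamma^k/\epsilon$ and $C\gamma^k/\epsilon$.

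The supremum is at least $1$ by the definition of $\rho_m$. Next take (3.2) for the index $m+n-1$, with $\mu=1/(2\epsilon)$ and $b=e_{\rm in}$. Let $f$ be the $k$th GMRES polynomial. If $|f(a)|\ge1/2$, the residual has norm at least $1/2$ by (3.4). Otherwise $h=f-f(a)$ has $|h(0)|\ge1/2$, and Cauchy's formula for $h/\phi^{k+1}$ outside $\Gamma$ gives $\|h\|\ge c\gamma^k$. In either case (3.4) yields $\|r_k^{\rm GMRES}\|\ge c\sqrt\epsilon\,\rho_k$. This proves the lower bound.

For the upper bound, let $y_k=F_k(A)b$ and $Y=\sum_k\|y_k\|^2$, where all indices run from $m$ to $m+n-1$. By (2.3), $\|r_k^{\rm GMRES}\|\le2\gamma^k\|y_k\|$. It therefore suffices to prove
$$Y\le C(\epsilon^{-2}+n\epsilon^{-1}),\tag{6.1}$$
and we may assume $Y\ge n$. Put $\xi(z)=\sum_k\phi(z)^{-k}y_k$ on $\Gamma$. By (2.3), (2.5), and (2.6), we have $S(\phi^k)=F_k(A)+O(\theta^k/\epsilon)$. Hence
$$\frac1{2\pi}\int_\Gamma\xi^*Mb\,|dz|=Y+O(\sqrt Y/\epsilon).\tag{6.2}$$

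The integral $\frac1{2\pi i}\int_\Gamma\phi^lR\,dz$ equals $F_l(A)$ for $l\ge0$ and vanishes for $l<0$. Together with Parseval's identity, this gives
$$\frac1{2\pi}\int_\Gamma\xi^*M\xi\,|dz|\le\frac{CY}\epsilon+2\operatorname{Re}\sum_{j\ge k}y_j^*F_{j-k}(A)y_k.$$
By (2.3), $F_{j-k}F_k-F_j=O(\theta^{j-k}+\theta^k)$ on $\Gamma$. Lemma 2 then shows that
$$F_{j-k}(A)y_k=y_j+O\big((\theta^{j-k}+\theta^k)/\epsilon\big).$$
Summing and using $Y\ge n$, we obtain
$$\frac1{2\pi}\int_\Gamma\xi^*M\xi\,|dz|\le\frac{CY}\epsilon+2nY+\frac{C\sqrt{nY}}\epsilon\le C(\epsilon^{-1}+n)Y.$$
Since $M\ge0$ and $b^*S(1)b\le C/\epsilon$, the Cauchy–Schwarz inequality bounds the modulus of the left-hand side of (6.2) by $C(\epsilon^{-2}+n\epsilon^{-1})^{1/2}\sqrt Y$. This implies (6.1). ∎
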